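# Gradient convergence of SGD under one-sided smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the gradients of stochastic gradient descent (SGD) converge to zero almost surely when the objective is bounded below and satisfies only the quadratic upper bound known as the descent lemma. The classical theorem of Bertsekas and Tsitsiklis requires a Lipschitz gradient. Ours allows the gradient to jump, and so covers minima of smooth losses, such as $k$-means, mixed regression and the sliced Wasserstein loss. It holds in any separable Hilbert space, for every nonincreasing Robbins–Monro learning rate, with no lower bound on the noise. Unlike in the smooth case, monotonicity of the learning rate cannot be dropped. We also determine the cost of losing smoothness. With curvature $L$, initial gap $\Delta$, noise variance $\sigma^2$ and small learning rates, the worst-case expected number of time windows containing a gradient of norm at least $\epsilon$ is $(L\Delta/\epsilon^2)\exp((1+o(1))\sigma^2/\epsilon^2)$ as $\epsilon/\sigma\to0$. The lower bound holds for ordinary SGD on a finite sum of minima of quadratics.

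## 1 Introduction

The basic guarantee for SGD on a nonconvex objective is that its gradients tend to zero (Bertsekas & Tsitsiklis, 2000). This is what justifies returning the current iterate of a long run rather than a randomly chosen earlier one.

The guarantee assumes a Lipschitz gradient. Many losses in machine learning first choose the best of several explanations for a data point and then charge a smooth loss. Their gradients jump whenever the choice changes. These losses do keep one half of smoothness, the quadratic upper bound. We ask whether this half is enough.

**Problem statement.** Let $\mathcal H$ be a real separable Hilbert space and let $L>0$. A function $f:\mathcal H\to\mathbb R$ is *$L$-semiconcave* if for every $x$ there is a vector $g$, called a *supergradient* at $x$, such that

$$
f(y)\le f(x)+\langle g,y-x\rangle+\tfrac L2\|y-x\|^2\qquad\text{for all }y. \tag{1}
$$

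Where $f$ is differentiable, $g=\nabla f(x)$. We assume throughout that $f$ is $L$-semiconcave and that $f^*=\inf f>-\infty$. Starting from a fixed $x_0$, SGD iterates

$$
x_{t+1}=x_t-\gamma_t(g_t+\xi_{t+1}).
$$

Here $g_t$ is a supergradient at $x_t$. Given the past, the noise $\xi_{t+1}$ has mean zero and finite second moment $\sigma_t^2$. The learning rates $\gamma_t>0$ may depend on the past, and we always assume $\sum_t\gamma_t=\infty$. They are *Robbins–Monro* if also $\sum_t\gamma_t^2<\infty$. The question is whether $g_t\to0$ almost surely.

**Minima of smooth losses.** A pointwise minimum of functions with $L$-Lipschitz gradients is $L$-semiconcave, and so is an average of such minima. Examples include $k$-means (choose a center), mixed linear regression (choose a regressor) and quadratic matching losses (choose a permutation).

**The standard analysis.** With bounded variance and Robbins–Monro rates, (1) gives $\sum_t\gamma_t\|g_t\|^2<\infty$, and hence $\liminf\|g_t\|=0$. To get a limit one must rule out rare large gradients. The classical proof does so by continuity: a large gradient stays large on a ball of fixed radius, and crossing that ball lowers $f$ by a fixed amount. Under (1) alone there is no such ball.

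**Nonsmooth analysis.** The general theory of nonsmooth SGD shows that limit points are *Clarke critical*, meaning that zero is a convex combination of limits of nearby gradients. This does not imply that any nearby gradient is small. For $f(x)=(|x|-1)^2$ the local maximum $0$ is Clarke critical, while the gradients near it have norm about $2$.

In Section 4 we show that one large gradient still forces a decrease in $f$ whose size does not depend on the learning rate. In Section 5 we derive convergence from this, and in Section 6 we show that the analysis is tight.

Our results use the following terms. The rates are *almost nonincreasing* if there is a constant $K$ with $\gamma_t\le K\gamma_n$ for all $t\ge n$. Let $\tau_t=\sum_{s<t}\gamma_s$. The $i$-th *window* is the set of iterations with $i\le L\tau_t<i+1$, and $N_\epsilon$ is the number of windows that contain an iteration with $\|g_t\|\ge\epsilon$. For a noise level $\sigma$ let

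$$
\delta(\epsilon)=\epsilon^2\exp\left(-\sigma^2/\epsilon^2-4\sigma/\epsilon\right).
$$

We call $h>0$ *$\epsilon$-small* if $Lh\le1/6$ and $54\sigma^2Lh\ln\frac1{Lh}\le\delta(\epsilon)$. Every sufficiently small $h$ is $\epsilon$-small, and decreasing $h$ preserves the property.

**Theorem 1.** *SGD on $f$ has the following properties.*

1. *Suppose the rates are almost nonincreasing and tend to zero. Then $g_t\to0$ almost surely on the event that $f(x_t)$ converges and $\sup_t\sigma_t<\infty$.*
2. *Suppose the rates are almost nonincreasing and Robbins–Monro, and $\sigma_t^2\le B(1+f(x_t)-f^*+\|g_t\|^2)$ for a constant $B$. Then almost surely $f(x_t)$ converges and $g_t\to0$.*
3. *Suppose the rates are nonincreasing, $\gamma_0$ is $\epsilon$-small, $\sigma_t\le\sigma$, and both $f(x_0)-f^*$ and $L\sigma^2\sum_t\gamma_t^2$ are at most $\Delta$. Then*

$$
E[N_\epsilon]\le\frac{216L\Delta}{\epsilon^2}\exp\left(\frac{\sigma^2}{\epsilon^2}+\frac{4\sigma}{\epsilon}\right).
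$$

For a Lipschitz gradient and small rates, the classical argument gives $O(L\Delta/\epsilon^2)$ such windows, and it needs no monotonicity. Our second theorem shows that both differences are unavoidable.

**Theorem 2.**

1. *Let $0<\epsilon\le\sigma/2$ and $L\Delta\ge2\epsilon^2$. For every sufficiently small $\gamma_0$ there is a finite-dimensional instance satisfying the assumptions of Theorem 1(3) in which, with probability at least $0.99$,*
$$
N_\epsilon\ge\left\lfloor\frac{L\Delta}{200\sigma^2}\exp\left(\frac{\sigma^2}{\epsilon^2}\right)\right\rfloor .
$$
*The objective is an average of finitely many losses, each a minimum of finitely many quadratics, and every iteration samples one loss uniformly.*
2. *There are a nonnegative $1$-semiconcave function on $\mathbb R$, deterministic Robbins–Monro rates and noise with $\sigma_t\le3$ such that $\limsup\|g_t\|\ge1/2$ with probability at least $1/2$.*

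In Section 7 we apply Theorem 1 to nonnegative semiconcave losses, for which its noise assumption holds automatically.

## 2 Related work

Bertsekas & Tsitsiklis (2000) proved gradient convergence for Lipschitz gradients and arbitrary Robbins–Monro rates. Later work treats adaptive rates (Li & Orabona, 2019), wider ranges of rates (Mertikopoulos et al., 2020) and locally Hölder gradients (Patel et al., 2022). All of these use continuity of the gradient. The bound of Ghadimi & Lan (2013) needs only (1), but it concerns a randomly chosen iterate.

For tame and, more generally, path-differentiable objectives, bounded runs of SGD have Clarke critical limit points (Davis et al., 2020; Bolte & Pauwels, 2021). Tanguy et al. (2025) prove a result of this kind for the sliced Wasserstein loss. Schechtman (2021) shows that SGD avoids certain nonsmooth Clarke critical points, assuming an active manifold and a density-like condition on the noise. Theorem 1 needs neither assumption. The mirror image of (1) is weak convexity (Davis & Drusvyatskiy, 2019), under which gradient convergence already fails for $f(x)=|x|$.

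We have not seen our question posed for general semiconcave functions, but its $k$-means case has a long history. Existing analyses keep away from the discontinuities by assumption. Pagès (1998) and Patra (2011) work with centers that stay asymptotically separated. Tang & Monteleoni (2017) assume a finite dataset with no point on a cell boundary at a stationary solution. Dasgupta et al. (2022) assume a boundedly supported density whose stationary points do not accumulate at coinciding centers. They also allow center-specific rates, which we do not.

Several of our tools have precedents. Comparing the current iterate to an earlier one through a convexity inequality is the basis of last-iterate bounds for convex SGD (Shamir & Zhang, 2013). Hard instances that use one new coordinate per step go back to Nemirovski & Yudin (1983), and Harvey et al. (2019) use them for the last iterate. Building a function from pairwise inequalities between prescribed values and gradients follows Taylor et al. (2017).

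## 3 Preliminaries

We fix a filtration $(\mathcal F_t)$ such that $x_t$, $g_t$ and $\gamma_t$ are $\mathcal F_t$-measurable, and write $E_t$ for expectation given $\mathcal F_t$. Thus $E_t\xi_{t+1}=0$ and $\sigma_t^2=E_t\|\xi_{t+1}\|^2$. Taking $y=x-g/L$ in (1) gives

$$
\|g\|^2\le2L(f(x)-f^*). \tag{2}
$$

For real $s\ge0$ let $t(s)$ be the index with $\tau_{t(s)}\le s<\tau_{t(s)+1}$. It is a finite stopping time, because $\tau_{t+1}$ is $\mathcal F_t$-measurable and tends to infinity. We define the *energy following iteration $n$* as

$$
\mathcal E_n=\int_{\tau_n}^{\tau_n+1/(6L)}\|g_{t(s)}\|^2\,ds .
$$

**Switching off the noise.** Given a stopping time, we may follow a run up to that time and then continue with the same rates and zero noise. The result is again a run of SGD. This requires a Borel choice of supergradients, and one such choice is $Lx$ minus the least-norm subgradient of the convex function $\frac L2\|x\|^2-f(x)$.

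We rely on two standard facts from probability.

**Theorem 3** (Robbins & Siegmund, 1971). *Let $V_t,\beta_t,\zeta_t\ge0$ be adapted, with $E_tV_{t+1}\le(1+\beta_t)V_t+\zeta_t$. Then $V_t$ has a finite limit almost surely on the event $\sum_t(\beta_t+\zeta_t)<\infty$.*

**Theorem 4** (Durrett, 2019, Section 4.6). *If $Z_n$ are uniformly bounded and $Z_n\to Z$ almost surely, then $E_nZ_n\to E[Z\mid\mathcal F_\infty]$ almost surely.*

We also need the usual descent estimate at a stopping time.

**Lemma 5.** *Fix $n$, a finite stopping time $m\ge n$, and $\mathcal F_n$-measurable numbers $h\le1/L$ and $v$. Suppose that $\sigma_t\le\sigma$ and $\gamma_t\le h$ for $t\ge n$, and that $\sum_{n\le t<m}\gamma_t^2\le v$. Then*

$$
\left(1-\tfrac{Lh}2\right)E_n\sum_{n\le t<m}\gamma_t\|g_t\|^2\le f(x_n)-E_nf(x_m)+\tfrac12L\sigma^2v,
$$

*and both expectations are finite.*

*Proof.* By (1),
$$E_tf(x_{t+1})\le f(x_t)-\gamma_t(1-L\gamma_t/2)\|g_t\|^2+L\sigma^2\gamma_t^2/2.$$
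Sum over $n\le t<\min\{m,k\}$ and let $k\to\infty$. Use monotone convergence for the sum, and Fatou's lemma for $f(x_{\min\{m,k\}})\ge f^*$. ∎

## 4 Large gradients persist

Without noise the matter is simple. Adding (1) at $x_t$ and at $x_{t+1}$ gives the well-known bound $\|g_{t+1}\|\ge(1-L\gamma_t)\|g_t\|$. With noise, one step can shrink a gradient of norm $\epsilon$ to $\epsilon^2/\sigma$, so iterating a one-step bound loses everything. We instead compare every later iterate directly to the point where the large gradient occurred.

**Proof outline.** Take $\gamma_t=1$ and $\|g_0\|=\epsilon$, and ignore the curvature. Let $a_t=E\sum_{s<t}\|g_s\|^2$. By time $t$ the objective has dropped by at least $a_t$ in expectation. The root mean square distance travelled is at most $\sqrt t(\sqrt{a_t}+\sigma)$. By concavity, the slope at the end of a descent is at least the drop divided by the distance. Hence

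$$
a_{t+1}-a_t\ge\frac{a_t^2}{t(\sqrt{a_t}+\sigma)^2}.
$$

While $a_t\ll\sigma^2$, the quantity $1/a_t$ falls by about $1/(\sigma^2t)$ per step. The harmonic series diverges, so $a_t$ reaches order $\sigma^2$ within about $\exp(\sigma^2/\epsilon^2)$ steps. From then on it grows linearly. The next lemma makes this precise.

**Lemma 6.** *Fix $n$ and an $\mathcal F_n$-measurable $h$. Suppose that $\sigma_t\le\sigma$ and $\gamma_t\le h$ for all $t\ge n$. On the event that $h$ is $\epsilon$-small and $\gamma_n\|g_n\|^2\ge h\epsilon^2$,*

$$
E_n\,\mathcal E_n\ge\frac{\delta(\epsilon)}{54L}.
$$

*Proof.* We condition on $\mathcal F_n$ and shift time so that $n=0$. Replacing $x$, $f$, $\gamma_t$, $L$ by $x/h$, $f(h\,\cdot)/h$, $\gamma_t/h$, $Lh$ leaves $g_t$, $\xi_t$ and the claim unchanged, so we may assume $h=1$. Write $\delta=\delta(\epsilon)$ and $S=1/(6L)\ge1$, and define

$$
q(s)=E\|g_{t(s)}\|^2,\qquad a(s)=\int_0^sq(u)\,du,\qquad\alpha(s)=E\sum_{t<t(s)}\gamma_t\|g_t\|^2 .
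$$

Since $\sum_{t<t(s)}\gamma_t^2\le s$, these are finite by Lemma 5 and (2). We must show that $a(S)\ge\delta S/9$.

By time $s\ge1$ the first step is complete, and $\tau_{t(s)}>s-1$. Therefore

$$
a(1)\ge\epsilon^2,\qquad\alpha(s)\ge\max\{\epsilon^2,a(s-1)\}\quad\text{for }s\ge1. \tag{3}
$$

*A lower bound on $q$.* Fix $s\in[1,S]$, and write $\alpha=\alpha(s)$ and $R=\|x_{t(s)}-x_0\|$. Cauchy–Schwarz gives $E\|\sum_{t<t(s)}\gamma_tg_t\|^2\le s\alpha$. Orthogonality of martingale increments gives $E\|\sum_{t<t(s)}\gamma_t\xi_{t+1}\|^2\le s\sigma^2$. Together,

$$
ER^2\le s(\sqrt\alpha+\sigma)^2\le2s(\alpha+\sigma^2).
$$

We apply (1) at $x_{t(s)}$ with $y=x_0$ and get $f(x_0)-f(x_{t(s)})\le\|g_{t(s)}\|R+LR^2/2$. Taking expectations and bounding the left side by Lemma 5,

$$
\left(1-\tfrac L2\right)\alpha-\tfrac12L\sigma^2s\le\sqrt{s\,q(s)}\,(\sqrt\alpha+\sigma)+Ls(\alpha+\sigma^2).
$$

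As $s\ge1$, this implies $\sqrt{s\,q(s)}(\sqrt\alpha+\sigma)\ge\alpha-\frac32Ls(\alpha+\sigma^2)$. Let $\varphi(y)=y^2/(\sqrt y+\sigma)^2$. Using $\max\{1-z,0\}^2\ge1-2z$, we obtain

$$
s\,q(s)\ge\varphi(\alpha)\left(1-3Ls-\frac{3L\sigma^2s}{\alpha}\right). \tag{4}
$$

*A comparison function.* Let $\theta(s)=3Ls+27L\sigma^2/\delta$. Because $1$ is $\epsilon$-small, $27L\sigma^2/\delta\le1/(2\ln(1/L))$. It follows that $\theta\le1$ on $[1,S]$ and that $\int_1^S\theta(u)/(u+2)\,du\le1$.

The function $\Phi(y)=\ln y-4\sigma/\sqrt y-\sigma^2/y$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. It satisfies $\Phi'=1/\varphi$ and $\Phi(\epsilon^2)=\ln\delta$. Set $y(s)=\epsilon^2$ on $[0,1]$, and define $y$ on $[1,S]$ by

$$
\Phi(y(s))=\ln\delta+\int_1^s\frac{1-\theta(u)}{u+2}\,du .
$$

On $[1,S]$ we have $\ln y(s)\ge\Phi(y(s))\ge\ln\delta+\ln\frac{s+2}3-1$, and on $[0,1]$ we have $y\ge\delta$. Hence

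$$
y(s)\ge\delta(s+2)/9\qquad\text{on }[0,S]. \tag{5}
$$

For $s>1$ we have $y'=(1-\theta)\varphi(y)/(s+2)$. Since $\varphi(y)\le y$, this gives $y(s)\le\frac{s+2}{s+1}y(s-1)$. The function $\varphi$ is increasing and satisfies $\varphi(\lambda y)\le\lambda^2\varphi(y)$ for $\lambda\ge1$. Therefore

$$
y'(s)\le(1-\theta(s))\,\varphi(y(s-1))\,\frac{s+2}{(s+1)^2}\le\frac{(1-\theta(s))\,\varphi(y(s-1))}{s}. \tag{6}
$$

*Induction.* Suppose that $\alpha(s)\ge y(s-1)$ at some $s\in(1,S]$. Then $\alpha(s)\ge\delta s/9$ by (5), so the bracket in (4) is at least $1-\theta(s)\ge0$. Now (4) and (6) give $q(s)\ge y'(s)$.

By (3), the supposition holds for $s\le2$, and $a(1)\ge y(1)$. Integrating gives $a\ge y$ on $[1,\min\{2,S\}]$. By (3) again, the supposition then holds for $s\le3$, and so on. We conclude that $a(S)\ge y(S)\ge\delta S/9$. ∎

## 5 Convergence guarantee

We now prove Theorem 1, starting with the quantitative claim.

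**Counting windows.** Under the assumptions of the third claim, apply Lemma 5 with $n=0$ and let $m\to\infty$. This gives
$$E\sum_t\gamma_t\|g_t\|^2\le\tfrac{12}{11}\cdot\tfrac32\Delta\le2\Delta.$$

Let $I_n$ indicate that $n$ is the first iteration of its window with $\|g_n\|\ge\epsilon$. Then $I_n$ is $\mathcal F_n$-measurable and $N_\epsilon=\sum_nI_n$. Every time $s$ lies in at most two of the intervals $[\tau_n,\tau_n+1/(6L)]$ with $I_n=1$. Lemma 6 with $h=\gamma_n$ yields

$$
\frac{\delta(\epsilon)}{54L}E[N_\epsilon]\le E\sum_nI_n\mathcal E_n\le2E\sum_t\gamma_t\|g_t\|^2\le4\Delta,
$$

which is the third claim.

In the first claim the total energy may be infinite, so we express Lemma 6 in terms of the objective.

**Lemma 7.** *Under the assumptions of Lemma 6, let $m$ be the first index with $\tau_m\ge\tau_n+1/(6L)$. On the event in that lemma, $f(x_n)-E_nf(x_m)\ge\delta(\epsilon)/(72L)$.*

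*Proof.* We have $\sum_{n\le t<m}\gamma_t\|g_t\|^2\ge\mathcal E_n$ and $\sum_{n\le t<m}\gamma_t^2\le h(\frac1{6L}+h)\le\frac h{3L}$. Lemmas 5 and 6 give

$$
f(x_n)-E_nf(x_m)\ge\frac{11}{12}\cdot\frac{\delta(\epsilon)}{54L}-\frac{\sigma^2h}6 .
$$

Since $h$ is $\epsilon$-small, $\sigma^2h\le\delta(\epsilon)/(54L)$, and the claim follows. ∎

**Putting everything together.** For the first claim, fix an integer $\sigma$ and switch off the noise at the first $t$ with $\sigma_t>\sigma$. This does not change the run on the event $\sup_t\sigma_t\le\sigma$. We may therefore assume that $\sigma_t\le\sigma$ always.

Let $Z_n=\sup_{t,t'\ge n}|f(x_t)-f(x_{t'})|$. This sequence is nonincreasing, and its limit is zero on the event $\Omega$ that $f(x_t)$ converges. By Theorem 4, almost surely on $\Omega$,

$$
E_n\min\{Z_n,r\}\to0\qquad\text{for every integer }r\ge1. \tag{7}
$$

Fix $\epsilon>0$. Suppose that $\|g_n\|^2\ge K\epsilon^2$, that $h=K\gamma_n$ is $\epsilon$-small, and that $f(x_n)-f^*\le r$. With $m$ as in Lemma 7 we have $f(x_n)-f(x_m)\le\min\{Z_n,r\}$, and so

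$$
E_n\min\{Z_n,r\}\ge\delta(\epsilon)/(72L).
$$

On $\Omega$ the second condition holds for all large $n$, and for some $r$ the third holds for all $n$. By (7), the first condition holds only finitely often. Letting $\epsilon$ tend to zero along a sequence proves the first claim.

For the second claim let $V_t=f(x_t)-f^*$. By (1), (2) and the bound on $\sigma_t$, there is a constant $c$ with
$$E_tV_{t+1}\le(1+c\gamma_t^2)V_t+c\gamma_t^2.$$
By Theorem 3, $V_t$ converges almost surely. Then $\sup_t\sigma_t<\infty$ by (2), and the first claim applies. This proves Theorem 1.

## 6 Lower bounds

We prove the first claim of Theorem 2 here, and the second in Appendix A.

**Section preliminaries.** Let $N$ be the lower bound in the claim. We may assume $N\ge1$. We use the rate $\gamma_0$ for the first $H=\lceil N/(L\gamma_0)\rceil$ iterations, which form the first $N$ windows. The $j$-th iteration after that uses $\gamma_0/j$. Then $\sum_t\gamma_t^2\le(H+2)\gamma_0^2$, so the assumptions on the rates hold once $\gamma_0$ is small.

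Replacing $f$ by $f(\gamma_0\sigma\,\cdot)/(\gamma_0\sigma^2)$, we may assume $\gamma_0=\sigma=1$. In these units $\epsilon\le1/2$ and the product $L\Delta$ are fixed, while $L$ is as small as we wish.

**Proof outline.** We first prescribe a path on which the recursion of Section 4 is nearly tight. A gradient of norm $\epsilon$ is followed by gradients that are spread over more and more noise directions, so the total drop is exponentially small. We place one copy of this path in every window. Finally we construct losses on which SGD follows the path.

Below, $G_t$ plays the role of the negative gradient and $a_t$ that of the drop in the objective.

**Lemma 8.** *There is an integer $T\ge\exp(\epsilon^{-2}-3)$, depending only on $\epsilon$, with the following property. Let $0<\mu\le1/(2T)$ and let $u_0,\dots,u_T$ be the standard basis of $\mathbb R^{T+1}$. There are vectors $y_t,G_t$ with nonnegative coordinates and numbers $a_t$, for $t\in\mathbb Z$, such that:*

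*(a) $y_t=0$ and $a_t=0$ for $t\le0$, $G_t=0$ for $t<0$, and $G_0=\epsilon u_0$.*

*(b) $y_{t+1}=y_t+G_t+u_{t+1}$ for $0\le t<T$, and $y_{t+1}=y_t+G_t$ otherwise. For $0\le t\le T$, both $y_t$ and $G_t$ lie in the span of $u_0,\dots,u_t$.*

*(c) $\|G_t\|^2\le\epsilon^2$ for $t\le T$, $\|G_t\|^2\le1/T$ for $t\ge T$, and $a_t\le1/(\mu T)$ for all $t$.*

*(d) $a_s\ge a_t+\langle G_t,y_s-y_t\rangle-\frac\mu2\|y_s-y_t\|^2$ for all $s,t$.*

*Proof.* Let $a_1=\epsilon^2$ and $a_{t+1}=a_t+a_t^2/t$, stopping at the first index $T$ with $a_T\ge1/2$. Then $a_T\le3/4$, and $a_t/t$ is nonincreasing for $1\le t\le T$. Since $1/a_t-1/a_{t+1}\le1/t$, we have $\epsilon^{-2}-2\le1+\ln T$.

For $1\le t\le T$ set

$$
G_t=\frac{a_t}t(u_1+\dots+u_t),
$$

and define $y_t$ by (a) and (b). For $1\le t\le r\le T$ we have $\langle G_t,G_r\rangle=a_ta_r/r$. In particular $\|G_t\|^2\le a_t/t\le\epsilon^2$ and $\|G_T\|^2\le1/T$.

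We first show that $a_s\ge a_t+\langle G_t,y_s-y_t\rangle$ for all $s,t\le T$. The case $s<0$ is the same as $s=0$, and the case $s=t$ is trivial. The other cases are as follows.

- If $t<0$, the inequality reads $a_s\ge0$.
- If $t=0<s$, it reads $a_s\ge\epsilon^2$.
- If $1\le t<s$, then $\langle G_t,y_s-y_t\rangle=\sum_{r=t}^{s-1}a_ta_r/r\le\sum_{r=t}^{s-1}a_r^2/r=a_s-a_t$.
- If $0\le s<t$, then $\langle G_t,y_t-y_s\rangle\ge(t-s)a_t/t\ge a_t-a_s$.

Let $p_t(y)=a_t+\langle G_t,y-y_t\rangle-\frac\mu2\|y-y_t\|^2$, so that (d) reads $a_s\ge p_t(y_s)$. After time $T$ we run gradient ascent on $p_T$. That is, for $t>T$ we set

$$
y_t=y_{t-1}+G_{t-1},\qquad a_t=p_T(y_t),\qquad G_t=\nabla p_T(y_t)=(1-\mu)^{t-T}G_T .
$$

Every $a_t$ is at most $\max p_T\le1+1/(2\mu T)\le1/(\mu T)$, which completes (c).

Since $p_t=p_T$ for $t\ge T$, it remains to check (d) for $t\le T<s$. The function $p_T-p_t$ is affine, and it is nonnegative at $y_T$. Its derivative in the direction $G_T$ is

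$$
\langle G_T-G_t,G_T\rangle+\mu\langle y_T-y_t,G_T\rangle\ge0 .
$$

As $y_s-y_T$ is a positive multiple of $G_T$, we get $a_s=p_T(y_s)\ge p_t(y_s)$. ∎

**One copy in every window.** Set $\mu=L/3$. Take $L$ so small that $\mu\le1/(2T)$ and each of the first $N$ windows has more than $T$ iterations. Let $n_i$ be the first iteration of window $i$.

Consider a space with one basis vector $e_n$ for each iteration $0\le n<H$, and one further basis vector for each of the $N$ windows. We start copy $i$ of Lemma 8 at iteration $n_i$. Its $u_0$ is the basis vector of window $i$, and its $u_j$ is $e_{n_i+j-1}$ for $j\ge1$. Different copies thus use disjoint coordinates.

Let $\Gamma_n$ and $A_n$ be the sums over the copies of $G_{n-n_i}$ and $a_{n-n_i}$, and define

$$
Y_0=0,\qquad Y_{n+1}=Y_n+\Gamma_n+e_n .
$$

Both $Y_n$ and $\Gamma_n$ are nonnegative and vanish on $e_m$ for $m\ge n$. On the coordinates of copy $i$, the vector $Y_n$ equals $y_{n-n_i}$. Coordinates used by no copy only increase distances, so summing (d) over the copies gives

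$$
A_n\ge A_m+\langle\Gamma_m,Y_n-Y_m\rangle-\tfrac\mu2\|Y_n-Y_m\|^2\qquad\text{for all }m,n<H. \tag{8}
$$

At any iteration at most one copy has $0\le n-n_i<T$. Hence (c) gives

$$
A_n\le\frac N{\mu T},\qquad\|\Gamma_n\|^2\le\epsilon^2+\frac NT. \tag{9}
$$

**Constructing the losses.** Let $M$ be a large integer, and replace each $e_n$ by $M$ basis vectors $e_{n,z}$, $z\in[M]$. A *history* is a sequence $w=(z_0,\dots,z_{n-1})$ of distinct elements of $[M]$, of length $|w|=n<H$. We obtain $x_w$ and $\Gamma_w$ from $Y_n$ and $\Gamma_n$ by moving the coefficient of $e_m$ to $e_{m,z_m}$ for every $m<n$. The support of $x_w$ determines $w$, so these points are distinct.

This relabeling preserves inner products between vectors of the same history. Between vectors of different histories it can only decrease them, because all coordinates are nonnegative. Thus (8) implies, for all histories $w,w'$,

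$$
A_{|w|}\ge A_{|w'|}+\langle\Gamma_{w'},x_w-x_{w'}\rangle-\tfrac\mu2\|x_w-x_{w'}\|^2. \tag{10}
$$

Let $v_{w,z}=e_{m,z}$ if $z=z_m$ occurs in $w$, and let $v_{w,z}=e_{|w|,z}$ otherwise. In both cases $\langle v_{w,z},x_w\rangle=\max_m\langle e_{m,z},x_w\rangle$. For a small $\nu\in(0,L/3]$ define

$$
F(x)=\min_w\left\{-A_{|w|}-\langle\Gamma_w,x-x_w\rangle+\mu\|x-x_w\|^2\right\},
$$

$$
Q_z(x)=\min_w\left\{-\langle v_{w,z},x\rangle+\tfrac\nu2\|x-x_w\|^2\right\}.
$$

The losses are $\ell_z=F+Q_z$, and $f=\frac1M\sum_z\ell_z$. Each loss is a minimum of finitely many quadratics of curvature $2\mu+\nu\le L$. As its supergradient we use the gradients of the first minimizing terms of $F$ and $Q_z$, in some fixed order of the histories.

**Putting everything together.** It remains to check the trajectory, the variance and the initial gap.

*Trajectory.* At $x_w$, the term $w$ is the unique minimizer in $F$, by (10). It is also the unique minimizer in every $Q_z$, by the maximality of $\langle v_{w,z},x_w\rangle$. So every loss is differentiable at $x_w$, with

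$$
\nabla\ell_z(x_w)=-\Gamma_w-v_{w,z}.
$$

If the sampled $z$ does not occur in $w$ and $|w|<H-1$, then SGD moves from $x_w$ to $x_{(w,z)}$. We start at $0$, the point of the empty history. With probability at least $1-H^2/M$ the first $H$ samples are distinct, and this is at least $0.99$ for large $M$. In that case $g_{n_i}$ has coefficient $-\epsilon$ on the basis vector of window $i$, for every $i<N$. Hence $N_\epsilon\ge N$.

*Variance.* Let $D=\max_n\|Y_n\|$, which does not depend on $M$. At any point $x$, the part of the sampled supergradient that depends on $z$ is $-v_{w(z),z}-\nu x_{w(z)}$ for some histories $w(z)$. The $M$ vectors $v_{w(z),z}$ are orthonormal. The standard deviation is therefore at most $\sqrt{1-1/M}+\nu D$. This is at most $1$ when $\nu$ is small enough given $M$.

*Initial gap.* We have $f(0)=0$. The mean of $M$ orthonormal vectors has norm $M^{-1/2}$, so $f(x)\ge F(x)-M^{-1/2}\|x\|$. Minimizing term by term,

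$$
-f^*\le\max_n\left\{A_n+\frac{(\|\Gamma_n\|+M^{-1/2})^2}{4\mu}\right\}+\frac D{\sqrt M}.
$$

By (9), for large $M$ this gives $-Lf^*\le4N/T+\epsilon^2$. The bound on $T$ gives $N/T\le e^3L\Delta/200\le L\Delta/8$, and we assumed $\epsilon^2\le L\Delta/2$. Thus $f(0)-f^*\le\Delta$, which proves the first claim of Theorem 2.

## 7 Applications

In this section SGD uses i.i.d. mini-batches of any fixed size, and the rates are almost nonincreasing and Robbins–Monro.

**Corollary 9.** *Let $\ell(\cdot,z)$ be nonnegative and $L$-semiconcave for every $z$, with a supergradient $g(x,z)$. Suppose that $\ell$ and $g$ are jointly measurable and that $f(x)=E_z\ell(x,z)$ is finite. Then $E_zg(x_t,z)\to0$ almost surely.*

*Proof.* By (2), $\|g(x,z)\|^2\le2L\ell(x,z)$. Hence $E_zg(x,z)$ exists and $\sigma_t^2\le2Lf(x_t)$. Averaging (1) over $z$ shows that $E_zg(x,z)$ is a supergradient of $f$. Now apply Theorem 1(2). ∎

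For $k$-means, take $\ell(\mathcal C,z)=\frac12\min_j\|z-\mathcal C^j\|^2$ and $L=1$. Let $V_t^j$ be the cell of center $j$ at iteration $t$, with ties broken by index. The corollary says that almost surely

$$
E_z\big[(\mathcal C_t^j-z)\mathbf 1\{z\in V_t^j\}\big]\to0\qquad\text{for every }j.
$$

This holds for every distribution with a finite second moment, also in the feature space of a kernel. The corollary likewise covers mixed linear regression with bounded features and square-integrable responses, and the squared sliced Wasserstein distance between point clouds.

For winner-takes-all training of smooth networks, (1) holds only locally. This suffices for bounded runs, as we prove in Appendix B.

**Corollary 10.** *Let $f=\frac1M\sum_{z=1}^M\min_{j\in[k]}\ell_{z,j}$, where every $\ell_{z,j}:\mathbb R^d\to\mathbb R$ is twice continuously differentiable and ties are broken by index. We do not assume here that $f$ is bounded below or satisfies (1). Almost surely on the event that the iterates are bounded, $g_t\to0$, and every limit point $x$ admits indices $j(z)\in\arg\min_j\ell_{z,j}(x)$ with $\sum_z\nabla\ell_{z,j(z)}(x)=0$.*

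Clarke criticality gives this identity only for a fractional assignment of the data points.

**Discussion.** Limit points need not be local minima, or even points of differentiability. On $\frac12\min\{x^2+1,(x-1)^2\}$, noiseless descent from $x_0<0$ with rates below $1$ converges to the kink at $0$.

A batch of size $b$ divides $\sigma^2$ by $b$, so Theorem 1(3) recovers the smooth bound $O(L\Delta/\epsilon^2)$ once $b\ge\sigma^2/\epsilon^2$. Our exponential lower bound uses a very high dimension, and we leave open whether the count is polynomial in $\sigma/\epsilon$ when the dimension is fixed. We also do not know whether Theorem 1 holds with momentum.

## A Omitted proofs for Section 6

**Proof of Theorem 2(2).** Let $f(x)=\frac12\min\{1,(x-1)^2\}$. Its derivative is $0$ for $x<0$ and $x-1$ for $0<x<2$. Put $r_i=4^{-i}$ and $\eta_i=5^{-i}r_{i+1}$. The run consists of rounds $i=3,4,\dots$, and round $i$ uses the $i+1$ rates

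$$
1/i,\quad\eta_i,\quad5\eta_i,\quad\dots,\quad5^{i-1}\eta_i .
$$

These rates are Robbins–Monro. We start at $-r_3$. Until a round fails, we maintain that round $i$ starts at a point $x\in[-r_i,0)$. After a failure the noise is zero.

*The first step.* Let $d=\eta_i-x\le2r_i$ and $p=2^{-i}$. With probability $1-p$ the noise moves the iterate by $d$. Otherwise it moves the iterate by $-d(1-p)/p$, and the round fails. This noise has mean zero and second moment at most $i^2d^2/p\le4i^28^{-i}\le1$. Unless the round has failed, the iterate is now $\eta_i$, where the gradient has norm $1-\eta_i\ge1/2$.

*The remaining steps.* The noise is uniform on $\{-3,3\}$ while the iterate is positive, and zero once it is negative. Suppose a step with rate $\gamma$ starts at $x\in(0,\gamma]$, as the first of these steps does. It ends at $x+\gamma(1-x)\pm3\gamma$.

With the plus sign the new point lies in $(0,5\gamma]$, so the supposition holds for the next step. With the minus sign it lies in $[-3\gamma,-\gamma]\subset[-r_{i+1},0)$, and it stays there until the round ends. The round fails if all $i$ signs are plus, which has probability $2^{-i}$.

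The probability that some round fails is at most $\sum_{i\ge3}2\cdot2^{-i}=1/2$. If none fails, every round contains a gradient of norm at least $1/2$. ∎

## B Omitted proofs for Section 7

**Proof of Corollary 10.** Let $g(x)$ be the average of the gradients of the selected pieces at $x$. Fix a closed ball $U$ centered at $x_0$. Both $f$ and $g$ are bounded on $U$, and for some $L$ inequality (1) holds with $g=g(x)$ for all $x,y\in U$. Define

$$
\tilde f(y)=\inf_{x\in U}\left\{f(x)+\langle g(x),y-x\rangle+\tfrac L2\|y-x\|^2\right\}.
$$

This function is bounded below. It is $L$-semiconcave, because $\tilde f-\frac L2\|\cdot\|^2$ is finite and concave. It equals $f$ on $U$, and $g(x)$ is a supergradient of $\tilde f$ at every $x\in U$.

Follow the original run until it leaves $U$, and from then on continue on $\tilde f$ without noise. This is a run of SGD on $\tilde f$ with bounded noise, so Theorem 1(2) applies to it. Hence $g_t\to0$ almost surely on the event that the original run stays in $U$. We take the union of these events over all integer radii.

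Finally, let $x$ be a limit point. There are finitely many assignments $j(\cdot)$, so one of them is selected along an entire subsequence converging to $x$. By continuity, this assignment is optimal at $x$ and satisfies $\sum_z\nabla\ell_{z,j(z)}(x)=0$. ∎
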